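# THE LEAST TRIMMED SQUARES WITH PAIRWISE INDEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

## √n-consistency and its failure in growing dimension

We study how far independence can be weakened in Víšek's theorem on √n-consistency of the least trimmed squares, for errors with a continuous, symmetric and strictly unimodal density. With a fixed number $p$ of regressors, his design conditions and a compact parameter set, pairwise independence is enough. With $p\to\infty$, $p=o(n)$ and regressors uniform on a sphere, it is not. Apart from countably many values of one parameter of the error law, there is an even integer $m\ge4$ such that the estimator restricted to a small ball has worst-case error of exact order $\min\{1,\sqrt{p/n}+p^m/n\}$. The lower bound also holds for the unrestricted estimator. The exponent $m$ is given by a moment problem and can be arbitrarily large.

*Keywords:* robust regression, the least trimmed squares, √n-consistency, pairwise independence, moment problem

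*AMS Subject Classification:* 62J05, 62F35, 62F12

## INTRODUCTION AND NOTATIONS

Víšek [19] proved √n-consistency of Rousseeuw's [16] least trimmed squares for nonrandom regressors and independent errors. Many estimates in that proof are variance bounds, which involve only pairs of observations. One may therefore ask whether pairwise independence suffices, as it does for least squares. We shall see that in growing dimension the answer is governed by the slack in the inequality $1-\alpha>2uf(u)$ with which that proof ends.

Consider the model
$$Y_i=x_i^T\beta^0+e_i,\qquad i=1,\dots,n,\quad x_i\in R^p. \tag{1}$$
We write $\|\cdot\|$ for the Euclidean and the operator norm, $I\{\cdot\}$ for an indicator, and $B(r)$ for the closed ball of radius $r$ about $\beta^0$. Positive constants $c,C$ do not depend on $n$, nor on $p$ when $p$ grows.

**Definition 1.** Let $\alpha\in(0,\frac12)$ and $h=\lfloor(1-\alpha)n\rfloor$. Let $\mathcal K$ be either $R^p$ or a compact set containing $\beta^0$, and put
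$$L(\delta)=\min_{|H|=h}\ \sum_{i\in H}(e_i-x_i^T\delta)^2. \tag{2}$$
The least trimmed squares (LTS) estimator $\hat\beta=\beta^0+\hat\delta$ is any measurable minimizer of $L(\beta-\beta^0)$ over $\mathcal K$.

**Assumptions $\mathcal E$**

*The error law $F$ has a continuous symmetric density $f$ which is strictly decreasing on $[0,\infty)$.*

These are in force throughout. Define $u$ by $P(|e_1|\le u)=1-\alpha$ and put
$$\rho=\frac{2uf(u)}{1-\alpha}\in(0,1). \tag{3}$$
For fixed $k\ge2$, let $\mathcal P_k$ be the class of laws under which, given the whole design, any $k$ of the errors are independent with law $F$. Our upper bounds hold for every sequence of such laws, hence uniformly over the class. We consider two kinds of design.

**Assumptions $\mathcal D$**

*The dimension is fixed, the $x_i$ are nonrandom, $\sum_i\|x_i\|^4=O(n)$, and $Q_n=n^{-1}\sum_ix_ix_i^T$ tends to a nonsingular matrix $Q$.*

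**Assumptions $\mathcal S$**

*We have $p\to\infty$ and $p=o(n)$. The $x_i$ are independent and uniform on the sphere of radius $\sqrt p$.*

Under $\mathcal S$, $\|Q_n-I\|\to0$ in probability [17, Theorem 5.39]. Let $Z_p$ have the law of $x_1^T\theta$ for a unit vector $\theta$. It converges in law, and with all moments, to a standard normal variable $Z$.

**Definition 2.** For even $j\ge2$ and $s\ge0$, let $U_j(s)$ be the supremum of $E(T-s)_+$ over finitely valued $T$ with $ET^i=EZ^i$ for $i\le j$. Put
$$G_j=4\int_0^\infty U_j(s)\,ds. \tag{4}$$

We shall prove that $G_2=\infty$, $G_4=\frac32$ and $G_j\downarrow1$. Unless $1/\rho$ is one of the $G_j$, there is thus a unique even $m\ge4$ with
$$\rho\,G_m<1<\rho\,G_{m-2}. \tag{5}$$

Theorem 1 gives √n-consistency in $\mathcal P_2$ under $\mathcal D$, for compact $\mathcal K$. The main result is Theorem 4. It implies that under $\mathcal S$ and (5), LTS on a small ball is consistent throughout $\mathcal P_2$ if and only if $p^m=o(n)$. It keeps the rate $\sqrt{p/n}$ if and only if $p^{2m-1}=O(n)$. Both conditions remain necessary for $\mathcal K=R^p$. They are sufficient there if $F$ has finite variance and $\alpha$ is small enough.

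The asymptotic theory of LTS in [18, 19, 20], and the later work [2, 21], concerns fixed $p$. The closest result with dependent data is that of Čížek [3], who works in fixed dimension under mixing conditions. Pairwise independence does not imply these conditions. Mei, Bai and Montanari [11] treat smooth nonconvex losses in growing dimension with independent data. We know of no earlier bound for LTS under pairwise independence.

Several ideas come from elsewhere. Hiding a moment-matching perturbation in a random direction is due to Diakonikolas, Kane and Stewart [5]; see [6] for regression. Those papers bound the power of algorithms, whereas we need exact independence given the design. For the duality between moment matching and one-sided polynomial approximation see [1, 7]. Our correction for $k\ge3$ is the argument of O'Donnell and Zhao [13]. It reaches only $n=o(p^{m/2})$. To reach $p^m$ for $k=2$ we use Grothendieck's factorization and Krivine's sine transformation (see [14]).

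## √n-CONSISTENCY IN FIXED DIMENSION

Put $\varphi(t)=\min\{t^2,u^2\}$, $v_i=x_i^T\delta$, and
$$\Lambda(\delta)=\sum_i\varphi(e_i-v_i)-(n-h)u^2,\qquad S=\sum_ie_ix_iI\{|e_i|\le u\}.$$
Let $R(e,v)=((e-v)^2-u^2)_+$ for $|e|\le u$, and $R(e,v)=(u^2-(e-v)^2)_+$ otherwise. Then
$$\Lambda(\delta)-\Lambda(0)=-2\delta^TS+W(\delta),\qquad W(\delta)=\sum_i\big[v_i^2I\{|e_i|\le u\}-R(e_i,v_i)\big]. \tag{6}$$
Finally, let $d(e)=\big||e|-u\big|$. Let $\sigma(e)=-\operatorname{sign}e$ for $|e|\le u$, and $\sigma(e)=\operatorname{sign}e$ otherwise.

**Lemma 1.** *We have*
$$0\le R(e,v)\le2u\,(\sigma(e)v-d(e))_++v^2I\{|v|>d(e)\}, \tag{7}$$
$$\gamma(v):=E\varphi(e_1-v)-E\varphi(e_1)\ge c\min\{v^2,1\}. \tag{8}$$
*Moreover $\Lambda\le L$. In $\mathcal P_2$, under $\mathcal D$ or $\mathcal S$,*
$$L(0)=\Lambda(0)+O_p(1),\qquad\|S\|=O_p(\sqrt{np}),\qquad W(\hat\delta)\le2\|\hat\delta\|\,\|S\|+O_p(1). \tag{9}$$

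**Proof.** For (7) assume by symmetry that $e\ge0$, and put $y=\sigma(e)v-d(e)$. If $e>u$, then $R=(2uy-y^2)_+$. If $e\le u<e-v$, then $R=2uy+y^2$ with $0<y\le|v|$ and $|v|>d(e)$. If $e\le u$ and $e-v<-u$, then $v>d(e)$ and $R\le v^2$. In the remaining case $R=0$.

The function $\gamma$ is even, and for $v>0$
$$\gamma'(v)=2\int_0^ut\,[f(v-t)-f(v+t)]\,dt>0.$$
As $v\to0$ we have $ER(e_1,v)\sim2uf(u)v^2$, so $\gamma(v)\sim(1-\alpha)(1-\rho)v^2$. This proves (8).

To obtain $\Lambda\le L$, bound $\varphi(t)$ by $t^2$ on $H$ and by $u^2$ off $H$. With $\nu=\#\{i:|e_i|\le u\}$ and $e_{(h)}^2$ the $h$th smallest squared error,
$$L(0)-\Lambda(0)\le|\nu-h|\,|e^2_{(h)}-u^2|.$$
Chebyshev's inequality for the empirical distribution function shows that the factors are $O_p(n^{1/2})$ and $O_p(n^{-1/2})$. Next, $E\|S\|^2\le u^2\sum_iE\|x_i\|^2$. The last claim follows from (6) and $\Lambda(\hat\delta)\le L(\hat\delta)\le L(0)$. □

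**Theorem 1.** *Let $\mathcal D$ hold, let $\mathcal K$ be compact and let the errors be pairwise independent. Then $\sqrt n(\hat\beta-\beta^0)=O_p(1)$.*

**Proof.** After a linear change of coordinates, $Q=I$. Let $\mathcal K\subset B(M)$. We have
$$\Big(\sum v_i^2\Big)^2\le\sum\min\{v_i^2,1\}\cdot\sum(v_i^2+v_i^4).$$
Hence (8) gives $EW(\delta)\ge4c_1n\|\delta\|^2$ for some $c_1>0$, all $\|\delta\|\le2M$ and large $n$. In the same range, (7) gives
$$\operatorname{var}W(\delta)\le C\sum(|v_i|^3+v_i^4)\le Cn\|\delta\|^3.$$

Fix a small $\eta>0$ and a finite set $V$ of vectors of norm $1+\eta$ whose convex hull contains the unit ball. Consider the radii $r_j=(1+\eta)^jn^{-1/2}\le(1+\eta)M$, $j\ge1$. Except with probability $C\sum_j(nr_j)^{-1}=O(n^{-1/2})$, we have $W(r_jv)\ge2c_1nr_j^2$ for all $j$ and $v\in V$.

The function $\sum v_i^2-W(\delta)$ is convex, because $t^2-\varphi(t)$ is. Its maximum over the convex hull of $r_jV$ is therefore attained in $r_jV$. For $r_{j-1}\le\|\delta\|\le r_j$ and large $n$ this yields
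$$W(\delta)\ge\Big[\frac{1-\eta}{(1+\eta)^2}-(1+\eta)^3+2c_1\Big]nr_j^2\ge c_1n\|\delta\|^2,$$
provided $\eta$ is small. Now apply (9). □

**Remark 1.** Neither moments of $F$ nor Assumptions C of [19] were needed. The passage from finitely many points to uniformity is a variant of the convexity argument in [15].

## THE MOMENT PROBLEM

Bounds for $E(T-s)_+$ from two or four moments are classical, see [8]. We derive the ones we need.

**Lemma 2.** *Let $j\ge2$ be even and $s\ge0$.*

(i) *There is a polynomial $\psi$ of degree at most $j$ with $\psi(z)\ge(z-s)_+$ for all $z$ and $E\psi(Z)=U_j(s)$.*

(ii) *$G_2=\infty$, $G_4=\frac32$, $G_j\downarrow1$, and $G_j\ge1+c/j$ for an absolute constant $c$.*

(iii) *For $0<\varepsilon<1$ there are $\eta,C>0$ such that for every large $p$ some function $w:R\to[\eta,C]$ satisfies*
$$E(w(Z_p)-1)Z_p^i=0\quad(0\le i\le j+1),\qquad Ew(Z_p)(Z_p-s)_+\ge U_j(s)-\varepsilon.$$

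**Proof.** Note that $U_j(s)\le1$, and that $U_j(s)$ is nonincreasing in both $s$ and $j$.

(i) The moment vectors of finitely valued variables form a convex set in $R^j$. The normal moment vector is interior to it, since every nonzero nonnegative polynomial has positive normal mean. The supremum of $E(T-s)_+$ is a finite concave function of the moment vector. Take a supporting affine function at the normal vector and evaluate it at point masses. This gives $\psi$.

(ii) The variable with mean zero and values $2s$, $-1/(2s)$ has variance one. Thus $U_2(s)\ge s/(1+4s^2)$ and $G_2=\infty$.

For $t>1$ put $s=\frac34(t-t^{-3})$ and
$$K(z)=1+tz+\tfrac12(t^2-1)(z^2-1).$$
Then $EK(Z)q(Z)=q(t)$ for every quadratic $q$. Also $K(t)=\frac12(3+t^4)$, $K'(t)=t^3$ and $K''>0$. Expanding about $t$ gives
$$K(z)^2\ge K(t)^2+2t^3K(t)(z-t)=2t^3K(t)(z-s).$$
Since $EK(Z)^2=K(t)$, we get $U_4(s)\le1/(2t^3)$.

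The cubic $(z-t)K(z)$ has three distinct real zeros and is orthogonal to linear functions. Interpolation at its zeros therefore gives a quadrature for the normal law which is exact up to degree four. Its weights are the mean squares of the Lagrange polynomials, hence positive. The weight at $t$ is $1/K(t)$, so $U_4(s)\ge(t-s)/K(t)=1/(2t^3)$. Consequently
$$G_4=\tfrac32\int_1^\infty t^{-3}(1+3t^{-4})\,dt=\tfrac32.$$

By the method of moments, $U_j(s)\downarrow b(s):=E(Z-s)_+$. As $\int_0^\infty b=\frac14$, dominated convergence gives $G_j\downarrow1$.

Let $T$ have the Gauss–Hermite law with $j/2+1$ nodes, and put $a(s)=E(T-s)_+$. Then $U_j\ge\max\{a,b\}$ and $\int_0^\infty a=\frac14$, so
$$G_j\ge1+2\int_0^1|a-b|.$$
By Sturm's comparison theorem the nodes are at least $c/\sqrt j$ apart. They cut $[0,1]$ into $O(\sqrt j)$ intervals on which $a$ is affine. Since $b''\ge c$ on $[0,1]$, an interval of length $l$ contributes at least $cl^3$. The sum is at least $c/j$.

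(iii) Take $T$ nearly attaining $U_j(s)$, and put $a=EZ^{j+1}-ET^{j+1}$. Add to its law the mass $|a|t^{-j-1}$ at $t\operatorname{sign}a$, with $t$ large. Then replace all atoms by narrow continuous bumps. We obtain a continuous compactly supported $\tilde w\ge0$ with $E\tilde w(Z)(Z-s)_+\ge U_j(s)-\varepsilon/2$, for which the numbers $E(\tilde w(Z)-1)Z^i$, $i\le j+1$, are as small as we wish.

Put $\eta=\varepsilon/8$, $\chi(z)=(1-|z|)_+$, and
$$w=2\eta+(1-2\eta)\tilde w+\chi q,$$
where the polynomial $q$ of degree at most $j+1$ solves the required moment equations. The matrix $(E\chi(Z_p)Z_p^{i+i'})$ of these equations has a positive definite limit. Hence $|\chi q|\le\eta$ if $\tilde w$ is accurate enough and $p$ is large. Then $w\ge\eta+(1-2\eta)\tilde w$, and the claim follows. □

## UPPER BOUND IN GROWING DIMENSION

In this section $k$ and $m$ are even, and $\omega=p^{m/2+m/k}$.

**Lemma 3.** *Let $\mathcal S$ hold and let the law belong to $\mathcal P_k$. For a fixed polynomial $\psi$ of degree at most $m$ and any Borel set $J$ with $nF(J)\ge p^{m/2}$,*
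$$E\sup_{\|\theta\|=1}\Big|\sum_iI\{e_i\in J\}\psi(x_i^T\theta)-nF(J)E\psi(Z_p)\Big|\le C\sqrt{nF(J)\,\omega}.$$

**Proof.** Let $\Psi(x)\in R^q$ list an orthonormal basis of the polynomials of degree at most $m/2$ on the sphere. Then $q\le Cp^{m/2}$, and $\|\Psi(x)\|^2=q$ by rotation invariance. The matrices
$$A_i=I\{e_i\in J\}\Psi(x_i)\Psi(x_i)^T-F(J)I$$
are centered, with $EA_i^2\preceq qF(J)I$ and $E\operatorname{tr}A_i^k\le CF(J)q^k$.

Any $k$ of them are independent. So $E\operatorname{tr}(\sum A_i)^k$ is the same as for independent matrices, and Lemma A.1(b) bounds it by
$$C\big[q(nF(J)q)^{k/2}+nF(J)q^k\big]\le Cq(nF(J)q)^{k/2}.$$
Hence $E\|\sum A_i\|\le C\sqrt{nF(J)\omega}$. Finally, each $(x^T\theta)^i$ with $i\le m$ equals $(a^T\Psi(x))(b^T\Psi(x))$, where $\|a\|^2$ and $\|b\|^2$ are moments of $Z_p$ and so are bounded. □

**Theorem 2.** *Let $\mathcal S$ hold, let $\rho G_m<1$ and let $\omega=o(n)$. There is $r_0=r_0(F,\alpha,m)>0$ such that for $\mathcal K\subset B(r_0)$, uniformly in $\mathcal P_k$,*
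$$\|\hat\beta-\beta^0\|=O_p\big(\sqrt{p/n}+\omega/n\big). \tag{10}$$
*If $Ee_1^2<\infty$, there is $\alpha_0(F)>0$ such that for $\alpha\le\alpha_0(F)$ we have $\rho G_4<1$, and (10) with $m=4$ holds also for $\mathcal K=R^p$.*

**Proof.** We shall find a constant $b<1-\alpha$ such that, for $r\le r_0$ with $p$ and $nr/\omega$ large,
$$\sup_{\|\delta\|\le r}\sum_iR(e_i,v_i)\le bnr^2+\xi(r),\qquad\xi(r)\ge0,\quad E\xi(r)\le Cr\sqrt{nr\omega}. \tag{11}$$

Fix $\Delta>0$ and $A=a\Delta$ with $a$ an integer. For $0\le j<a$ let $\psi_j$ be the polynomial of Lemma 2(i) for $U_m(j\Delta)$. Write $z=x^T\delta/\|\delta\|$, $d=d(e)$, $\sigma=\sigma(e)$. For $0<\|\delta\|\le r$, (7) gives
$$R\le2ur\,\psi_j(\sigma z)+r^2z^2\qquad\text{if }j\Delta r\le d<(j+1)\Delta r, \tag{12}$$
$$R\le\big[2ur(2^lA)^{-3}+r^2(2^lA)^{-2}\big]z^4\qquad\text{if }2^lAr\le d<2^{l+1}Ar,\ l\ge0. \tag{13}$$

Apply Lemma 3 to the sets in (12), separately for $\sigma=\pm1$. Each has probability $(2f(u)+o(1))\Delta r$ as $r\to0$. For (13) apply it to the sets $\{d<2^{l+1}Ar\}$, of probability at most $8f(0)2^lAr$. The deviation terms add up to a variable $\xi(r)$ as in (11). The main terms, divided by $nr^2$, have upper limit at most
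$$8uf(u)\Delta\sum_{j<a}U_m(j\Delta)+CA^{-2}\le2uf(u)(G_m+4\Delta)+CA^{-2}$$
as $r\to0$ and $p\to\infty$. Here $C$ does not depend on $\Delta$ or $A$. Since $2uf(u)G_m<1-\alpha$, we obtain (11) by choosing $\Delta$ small, $A$ large, and then $r_0$ small.

Choose $\eta>0$ with $(1+\eta)^2(b+\eta)\le1-\alpha-2\eta$. For large $M$ consider the radii $r_j=r_0(1+\eta)^{-j}\ge M\omega/n$. By Markov's inequality, $\xi(r_j)\le\eta nr_j^2$ for all of them, except with probability $CM^{-1/2}$. By Lemma 3, with probability tending to one,
$$\sum_iv_i^2I\{|e_i|\le u\}\ge(1-\alpha-\eta)n\|\delta\|^2\quad\text{for all }\delta.$$
On these events $W(\delta)\ge\eta n\|\delta\|^2$ for $M\omega/n\le\|\delta\|\le r_0$. With (9), this proves (10).

Now let $\tau^2=Ee_1^2<\infty$. As $\alpha\to0$, we have $u\to\infty$ and $uf(u/2)\to0$, because $f$ is positive, monotone and integrable on $[0,\infty)$. In particular $\rho\to0$.

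By Lemma 3, with probability tending to one, $\sum(x_i^T\theta)^2\ge3n/4$ and $\sum(x_i^T\theta)^4\le4n$ for all unit $\theta$. If $\alpha<1/16$, the Cauchy–Schwarz inequality then gives $\sum_{i\in H}(x_i^T\theta)^2\ge n/4$ whenever $|H|=h$. From $L(\hat\delta)\le\sum e_i^2$ we conclude that
$$\|\hat\delta\|\le4\Big(n^{-1}\sum e_i^2\Big)^{1/2}.$$
The weak law of large numbers holds in $\mathcal P_2$, so $\|\hat\delta\|\le5\tau$ with probability tending to one.

It remains to prove (11) with $r_0=5\tau$. Use (13) with $A=1$, and use $R\le(2ur+r^2)(1+z^4)$ for $d<r$. Since $P(d(e_1)<t)\le4tf(u/2)+(2t/u)^{3/2}$ for all $t>0$, the main terms divided by $nr^2$ are at most an absolute constant times
$$(u+r)f(u/2)+(r/u)^{1/2}+(r/u)^{3/2}.$$
This tends to zero as $\alpha\to0$, uniformly in $r\le5\tau$. The deviation terms are bounded as before. □

## LOWER BOUND IN GROWING DIMENSION

Put $m_k=m$ for $k=2$, and $m_k=m/2$ for $k\ge3$. We first attach to the design points labels which are $k$-wise independent and yet depend on a hidden direction.

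**Lemma 4.** *Let $m$ be even, and let $(q_\ell)$ be fixed positive probabilities on a finite alphabet. For each large $p$ let functions $g_\ell$ satisfy*
$$\eta\le1+g_\ell\le C,\qquad\sum_\ell q_\ell g_\ell=0,\qquad Eg_\ell(Z_p)Z_p^i=0\quad(0\le i<m), \tag{14}$$
*with fixed $\eta,C>0$. Let $x_1,\dots,x_N$ be independent and uniform on the sphere of radius $\sqrt p$, and let $\theta$ be an independent uniform unit vector. One can draw labels $\lambda_1,\dots,\lambda_N$ so that:*

(a) *Given the $x_i$, any $k$ labels are independent with law $(q_\ell)$.*

(b) *If $N\to\infty$ and $N=o(p^{m_k})$, then for every $\ell$ and every fixed Borel function $b$ of at most linear growth,*
$$\frac1N\sum_iI\{\lambda_i=\ell\}\,b(x_i^T\theta)=q_\ell\,E(1+g_\ell(Z_p))b(Z_p)+o_p(1).$$

**Proof.** We use standard facts on spherical harmonics [4, Chapter 1]. Let $T_\ell$ be the integral operator with kernel $g_\ell(x^T\theta)$, the two spheres being identified by scaling. By the Funk–Hecke formula it multiplies harmonics of degree $j$ by a number $a_{\ell j}$, and (14) gives $a_{\ell j}=0$ for $j<m$. The dimension $D_j$ of the space of these harmonics is nondecreasing in $j$, and $D_j\ge c_jp^j$. As $\sum_jD_ja_{\ell j}^2=Eg_\ell(Z_p)^2\le C$, we get
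$$\|T_\ell\|_{HS}\le C,\qquad\|T_\ell\|\le Cp^{-m/2}, \tag{15}$$
where $HS$ denotes the Hilbert–Schmidt norm. Write $z_i=x_i^T\theta$.

*The case $k=2$.* Define a symmetric matrix by
$$\Gamma_{i\ell,i'\ell'}=I\{i\ne i'\}\,E_\theta\,g_\ell(z_i)g_{\ell'}(z_{i'}).$$
Lemma A.2, applied to the kernels of $T_\ell T_{\ell'}$, gives
$$E\|\Gamma\|_{\infty\to1}\le C(N^2p^{-m}+N^{3/2}p^{-m/2})=o(N).$$
Fix $\varepsilon>0$ and take the weights of Lemma A.1(c). Delete each $i$ for which some index $(i,\ell)$ has a weight above $1/(\varepsilon N)$. At most $2\varepsilon N$ values of $i$ are deleted, and the remaining matrix has norm at most $2\|\Gamma\|_{\infty\to1}/(\varepsilon N)=o_p(1)$.

Let $\mathcal G$ be a largest set of values of $i$ for which the submatrix $\Gamma_{\mathcal G}$ has norm at most $\eta^2/8$, with ties broken lexicographically. It depends only on the design, and we have just shown that $|\mathcal G|=N-o_p(N)$.

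Put $M=-4\eta^{-2}\Gamma_{\mathcal G}$, so that $\|M\|\le\frac12$. The operator norm is submultiplicative for entrywise products. Thus the entrywise sine of $\pi M/2$ has norm at most $\sinh(\pi/4)<1$, and $I+\sin(\pi M/2)$ is a correlation matrix. Given the design, draw a centered normal vector with this covariance, independently of $\theta$. By the arcsine formula, its signs $s_{i\ell}$ have mean zero and covariance $I+M$.

Given the design, $\theta$ and the signs, draw the labels independently. For $i\notin\mathcal G$ use the law $(q_\ell)$. For $i\in\mathcal G$ use the probabilities
$$q_\ell\Big[1+g_\ell(z_i)+\frac\eta2\Big(s_{i\ell}-\sum_{\ell'}q_{\ell'}s_{i\ell'}\Big)\Big]. \tag{16}$$
By (14) these are nonnegative and sum to one.

Given the design, the two perturbations in (16) are centered and independent. For $i\ne i'$ the first has covariance $\Gamma_{i\ell,i'\ell'}$. The second has covariance $-\Gamma_{i\ell,i'\ell'}$, because $\sum_\ell q_\ell\Gamma_{i\ell,i'\ell'}=0$. They cancel, which proves (a).

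For (b), replace each indicator by its conditional probability. The resulting error in the average has variance $O(1/N)$. So has the contribution of the signs, since $\|I+M\|\le\frac32$. The indices outside $\mathcal G$ contribute $o_p(1)$ by the Cauchy–Schwarz inequality. What remains is $N^{-1}q_\ell\sum_i(1+g_\ell(z_i))b(z_i)$, and the $z_i$ are independent copies of $Z_p$.

*The case $k\ge3$.* First draw the labels independently with probabilities $q_\ell(1+g_\ell(z_i))$. Then (b) holds. Given the design, the labels have density
$$\Phi=\sum_{A\subset\{1,\dots,N\}}\Phi_A,\qquad\Phi_A=E_\theta\prod_{i\in A}g_{\lambda_i}(z_i),$$
with respect to $q^{\otimes N}$, and the $\Phi_A$ are orthogonal. Averaging over the design gives $E\|\Phi_A\|_2^2=E\kappa^{|A|}$, where
$$\kappa=\sum_\ell q_\ell E_x\,g_\ell(x^T\theta)g_\ell(x^T\theta')=\sum_{j\ge m}b_j\Pi_j(\theta^T\theta').$$
Here $\theta'$ is an independent copy of $\theta$, and $\Pi_j$ is the Gegenbauer polynomial with $\Pi_j(1)=1$. The coefficients $b_j=D_j\sum_\ell q_\ell a_{\ell j}^2$ have bounded sum.

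Recall that $|\Pi_j|\le1$ and $E\Pi_j^2=1/D_j$. For $j\ge mk/2$ this gives $\|\Pi_j\|_k\le Cp^{-m/2}$. The same bound holds for $m\le j<mk/2$, since the $L^k$ and $L^2$ norms of polynomials in $Z_p$ of bounded degree are equivalent uniformly in large $p$. Hence $\|\kappa\|_k\le Cp^{-m/2}$, and $\Phi_*=\sum_{1\le|A|\le k}\Phi_A$ satisfies
$$E\|\Phi_*\|_2^2\le\sum_{j=1}^k(CNp^{-m/2})^j\to0.$$

By Lemma A.1(d), the functional $\langle\Phi_*,\cdot\rangle$ has norm at most $\varepsilon:=C\|\Phi_*\|_2$ on functions of degree at most $k$ with the $L^1$ norm. The Hahn–Banach theorem provides $V$ with $|V|\le\varepsilon$ whose projection on these functions is $\Phi_*$. For measurability, take such a $V$ of least $L^2$ norm.

The density $(\Phi+\varepsilon-V)/(1+\varepsilon)$ has projection $1$, so it satisfies (a). It is a mixture in which the original construction has weight $1/(1+\varepsilon)=1-o_p(1)$. Thus (b) is preserved. □

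We also need a bound for independent errors. Since $\varphi$ is $2u$-Lipschitz, Lemma A.1(a) gives, under $\mathcal S$ and full independence,
$$E\sup_{\|\delta\|\le t}\big|\Lambda(\delta)-\Lambda(0)-nE\gamma(x_1^T\delta)\big|\le8ut\sqrt{np}. \tag{17}$$

**Theorem 3.** *Let $\mathcal S$ hold, let $k\ge2$ be fixed, and let $m\ge4$ be even with $\rho G_{m-2}>1$. There are $c,r_1>0$ with the following property. If $r=r_n\in(0,r_1]$ satisfies*
$$nr^2/p\to\infty,\qquad nr=o(p^{m_k}), \tag{18}$$
*and $\mathcal K\supset B(r)$, then for some sequence of laws in $\mathcal P_k$*
$$P(\|\hat\beta-\beta^0\|>cr)\to1.$$

**Proof.** *The errors.* We have $2uf(u)G_{m-2}>1-\alpha$. By Riemann approximation and Lemma 2(iii), we can fix $\Delta,\varepsilon>0$, an integer $a$ and $0<f_0<f(u)$, and choose functions $w_1,\dots,w_a$, so that for large $p$
$$8uf_0\Delta\sum_{j=1}^aEw_j(Z_p)(Z_p-j\Delta)_+\ge1-\alpha+3\varepsilon. \tag{19}$$
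The $w_j$ take values in a fixed interval $[\eta,C_0]$ with $0<\eta\le\frac12$ and $C_0\ge1$. Each $w_j(Z_p)-1$ is orthogonal to the polynomials in $Z_p$ of degree below $m$.

On each side of each of the points $\pm u$, lay off $a$ consecutive intervals of $F$-probability $f_0\Delta r$. Call them cells. If $r_1$ is small, then $d(e)\le j\Delta r$ in the $j$th cell from the point, and $\sigma(e)$ has a constant value $\sigma$ there. Assign to this cell the function $g(z)=w_j(\sigma z)-1$.

Add one cell around zero, disjoint from the others, of probability $8aC_0f_0\Delta r$. Assign to it the sum of the other $4a$ functions multiplied by $-1/(8aC_0)$. The union $J$ of all cells has probability $C_1r$ for a constant $C_1$. The conditional probabilities $q_\ell$ of the cells given $J$ are fixed, and (14) holds. Reduce $r_1$ so that $2C_1r_1\le\varepsilon$.

Draw independent errors $e_i^0$ with law $F$ and a uniform unit vector $\theta$, independently of each other and of the design. Put $\mathcal I=\{i:e_i^0\in J\}$. Then $N=|\mathcal I|=C_1nr(1+o_p(1))$.

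For $i\notin\mathcal I$ let $e_i=e_i^0$. Apply Lemma 4 to $(x_i)_{i\in\mathcal I}$, conditionally on $\mathcal I$. Given the labels, draw the $e_i$, $i\in\mathcal I$, independently from $F$ conditioned on the cell $\lambda_i$. By Lemma 4(a), given the design and $\mathcal I$, any $k$ of the $e_i$ have the same joint law as the corresponding $e_i^0$. So the law belongs to $\mathcal P_k$.

*The objective function at $r\theta$.* Put $z_i=x_i^T\theta$ and start from the set $\{i:|e_i|\le u\}$, of size $\nu$. Call $i$ a candidate if $e_i$ lies in one of the four $j$th cells and $\sigma(e_i)z_i>j\Delta$.

Changing the membership of a candidate lowers the sum of $(e_i-rz_i)^2-u^2$ over the set by $2uy_i\pm y_i^2$, where $y_i=r\sigma(e_i)z_i-d(e_i)$. This is at least
$$2ur(\sigma(e_i)z_i-j\Delta)-r^2z_i^2. \tag{20}$$

By Lemma 4(b), the numbers of candidates inside and outside $[-u,u]$ differ by $o_p(N)$. Both are of order $N$, by (19) and the Cauchy–Schwarz inequality. Also $\nu-h=O_p(\sqrt n)=o_p(N)$. With probability tending to one, we therefore obtain a set of exactly $h$ indices by changing all but $o_p(N)$ candidates.

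Since $\sum_{\mathcal I}z_i^2=N(1+o_p(1))$, the omitted candidates reduce the sum of (20) by at most $o_p(rN)$. By Lemma 4(b) and (19), the total decrease is at least
$$nr^2\big(1-\alpha+3\varepsilon-C_1r-o_p(1)\big).$$
On the other hand,
$$\sum_{|e_i|\le u}z_i^2\le\sum_{|e_i^0|\le u}z_i^2+\sum_{\mathcal I}z_i^2=n(1-\alpha+C_1r+o_p(1)),$$
and $r\|S\|=o_p(nr^2)$ by (9) and (18). As $\Lambda(0)=hu^2+\sum_{|e_i|\le u}(e_i^2-u^2)$, we arrive at
$$L(r\theta)\le\Lambda(0)-(2\varepsilon-o_p(1))\,nr^2. \tag{21}$$

*The objective function near zero.* Let $\Lambda^0$ be $\Lambda$ computed from the $e_i^0$. Then
$$\Lambda(\delta)-\Lambda(0)\ge\Lambda^0(\delta)-\Lambda^0(0)-4u\sum_{\mathcal I}|x_i^T\delta|.$$
Uniformly in $\|\delta\|\le cr$, the first difference on the right is at least $-o_p(nr^2)$, by (17), (18) and $\gamma\ge0$. By Lemma A.1(a), the last sum is uniformly at most $cr(C_1nr+O_p(\sqrt{np}))$. Choose $c$ with $4uC_1c\le\varepsilon$. Since $L\ge\Lambda$,
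$$\inf_{\|\delta\|\le cr}L(\delta)\ge\Lambda(0)-(\varepsilon+o_p(1))\,nr^2.$$
Comparison with (21) completes the proof. □

**Theorem 4.** *Let $\mathcal S$ and (5) hold, and put*
$$\varepsilon_n=\min\Big\{1,\ \sqrt{\frac pn}+\frac{p^m}n\Big\}.$$

(i) *If $\mathcal K\supset B(r)$ for a fixed $r>0$, in particular if $\mathcal K=R^p$, then for every positive sequence $c_n\to0$*
$$\sup_{P\in\mathcal P_2}P(\|\hat\beta-\beta^0\|>c_n\varepsilon_n)\to1.$$

(ii) *If $\mathcal K\subset B(r_0)$, with $r_0$ from Theorem 2, then for every $C_n\to\infty$*
$$\sup_{P\in\mathcal P_2}P(\|\hat\beta-\beta^0\|>C_n\varepsilon_n)\to0.$$
*The same holds for $\mathcal K=R^p$ if $Ee_1^2<\infty$, $\alpha\le\alpha_0(F)$ and $p^4=o(n)$. In that case $m=4$.*

**Proof.** We may pass to subsequences. Part (ii) is Theorem 2 with $k=2$ when $p^m/n\to0$. For $\mathcal K\subset B(r_0)$ it is trivial when $p^m/n$ is bounded away from zero.

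For (i), suppose first that $\varepsilon_n/\sqrt{p/n}\to\infty$. Then $\varepsilon_n\le2p^m/n$ eventually. Apply Theorem 3 with $r_n=a_n\varepsilon_n$, where $a_n\to0$ so slowly that $a_n/c_n\to\infty$ and $nr_n^2/p\to\infty$.

Suppose next that $\varepsilon_n=O(\sqrt{p/n})$, and take independent errors. Let $H_0$ attain $L(0)$ and put $S_0=\sum_{H_0}e_ix_i$. Given the errors, $\|S_0\|^2$ has mean $pL(0)$ and variance at most $2pL(0)^2$. Moreover $L(0)/n$ has a positive finite limit in probability.

With probability tending to one we have $\|Q_n\|\le2$, the point $\beta^0+S_0/(2n)$ lies in $\mathcal K$, and
$$L\big(S_0/(2n)\big)\le L(0)-\|S_0\|^2/(2n)\le L(0)-cp.$$
By (9) and (17), however, $L(\delta)\ge L(0)-o_p(p)$ uniformly in $\|\delta\|\le c_n\varepsilon_n$. □

**Remark 2.** Since $G_2=\infty$, Theorem 3 always applies with $m=4$. Take $r$ constant. Then for every $F$ satisfying $\mathcal E$ and every $\alpha$, the unrestricted LTS under $\mathcal S$ can be inconsistent in $\mathcal P_2$ if $n=o(p^4)$, and in each $\mathcal P_k$ if $n=o(p^2)$.

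Condition (5) holds with $m=4$ exactly when $\rho<\frac23$. For normal errors, $\rho\approx0.63$ at $\alpha=0.25$ and $\rho\approx0.69$ at $\alpha=0.3$. In the latter case inconsistency in $\mathcal P_2$ occurs whenever $n=o(p^6)$.

**Remark 3.** By Lemma 2(ii), $m\ge c\rho/(1-\rho)$. The densities proportional to $\exp(-z^{2j})$ satisfy all conditions on $f$ in [19], and for them $\rho\to1$ as $j\to\infty$. So for any $\alpha$, any $k$ and any $b\in(0,1)$, there is such a density for which LTS can be inconsistent in $\mathcal P_k$ with only $p=\lfloor n^b\rfloor$ regressors.

The independence in $\mathcal P_k$ is conditional on the design. By Markov's inequality, the examples therefore persist with nonrandom regressors, for all designs outside a set of vanishing probability.

**Remark 4.** With independent errors, (8), (9) and (17) at dyadic radii show that LTS on a fixed ball has error $O_p(\sqrt{p/n})$ under $\mathcal S$. If $Ee_1^2<\infty$, least squares has this rate throughout $\mathcal P_2$, since its conditional mean squared error is $Ee_1^2\operatorname{tr}(nQ_n)^{-1}$. The term $p^m/n$ thus needs both trimming and dependence.

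**Remark 5.** For even $k\ge4$ and a small ball $\mathcal K$, Theorems 2 and 3 place the exponent needed for consistency between $m/2$ and $m/2+m/k$ under (5). We have not closed this gap. Nor have we determined the exponent when $1/\rho$ is one of the $G_j$, or proved the matching upper bound on all of $R^p$ for every $\alpha$.

## APPENDIX

For a real matrix $M$ put $\|M\|_{\infty\to1}=\max\{a^TMb:|a_i|,|b_j|\le1\}$. The $\epsilon_i$ below are independent random signs, independent of all other variables.

**Lemma A.1.**

(a) *Let $\xi_i$ be independent, let $\mathcal F$ be a separable class of functions, and let each $\phi(\xi,\cdot)$ be $b$-Lipschitz and vanish at zero. Then*
$$E\sup_{g\in\mathcal F}\Big|\sum_i\big[\phi(\xi_i,g(\xi_i))-E\phi(\xi_i,g(\xi_i))\big]\Big|\le4b\,E\sup_{g\in\mathcal F}\Big|\sum_i\epsilon_ig(\xi_i)\Big|.$$

(b) *For even $k$ and independent, centered, symmetric random matrices $A_i$,*
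$$E\operatorname{tr}\Big(\sum A_i\Big)^k\le C_k\Big[\operatorname{tr}\Big(\sum EA_i^2\Big)^{k/2}+\sum E\operatorname{tr}A_i^k\Big].$$

(c) *For every real matrix $M$ there are probability vectors $\mu,\mu'$ such that for all $a,b$*
$$|a^TMb|\le2\|M\|_{\infty\to1}\Big(\sum\mu_ia_i^2\Big)^{1/2}\Big(\sum\mu_j'b_j^2\Big)^{1/2}.$$

(d) *Let $g$ be a function of degree at most $k$ on a finite product space with measure $q^{\otimes N}$, that is, a sum of functions of at most $k$ coordinates. Then $\|g\|_2\le C\|g\|_1$, where $C$ depends only on $k$ and $\min q_\ell>0$.*

Part (a) is symmetrization followed by the contraction inequality [9, Theorem 4.12]. Part (b) is the matrix Rosenthal inequality [10, Section 7]. Part (c) is the factorization form of Grothendieck's theorem [14]. For (d) see [12, Chapter 10].

**Lemma A.2.** *Let $x_1,\dots,x_N$ be independent with a common law. Let $K$ be a bounded kernel with operator norm $\lambda$ and Hilbert–Schmidt norm $\tau$ on $L^2$ of that law. Then the matrix $M_{ij}=I\{i\ne j\}K(x_i,x_j)$ satisfies*
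$$E\|M\|_{\infty\to1}\le C(N^2\lambda+N^{3/2}\tau).$$

**Proof.** For a uniformly random subset $A$ of the indices,
$$a^TMb=4E_A\sum_{i\in A,\,j\notin A}a_ib_jK(x_i,x_j).$$
It therefore suffices to bound $E\max_b\sum_{i\in A}|g_b(x_i)|$ for fixed $A$, where $g_b=\sum_{j\notin A}b_jK(\cdot,x_j)$ and $|b_j|\le1$.

Apply Lemma A.1(a) conditionally on the $x_j$, $j\notin A$. The expectation is at most
$$N\,E\max_b\|g_b\|_2+4\sum_{j\notin A}E\Big|\sum_{i\in A}\epsilon_iK(x_i,x_j)\Big|\le N\,E\max_b\|g_b\|_2+4N^{3/2}\tau.$$
By duality, $\max_b\|g_b\|_2=\sup_{\|\psi\|_2\le1}\sum_{j\notin A}|K^*\psi(x_j)|$. A second application of Lemma A.1(a) bounds its mean by
$$N\lambda+4E\Big\|\sum_{j\notin A}\epsilon_jK(\cdot,x_j)\Big\|_2\le N\lambda+4\sqrt N\,\tau.\qquad\square$$
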